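\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\pf}{\textbf{Proof: }}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{On maximum of anisotropic Gaussian random field over a manifold of finite smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Homogeneous Gaussian fields whose covariance scales at zero with different powers in different coordinates are studied on a $k$-dimensional submanifold of a Euclidean space. Integration of Pickands' asymptotics over the tangent planes gives the leading term of the tail of the maximum, for all such fields and all $C^p$ manifolds, if and only if $p\geq k$. For fields with two distinct powers we find the critical smoothness in every dimension and codimension, and the largest power of the level by which the integral can fall short. If the variance has a unique maximum point and decays as a power along a dilation invariant manifold, the critical smoothness is $\max(1,k-1)$. In particular, the $C^2$ condition of Kobelkov and Piterbarg is not sufficient for their formula when $k\geq4$.

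\section{Introduction.}

This paper examines the limits of a result of Kobelkov and Piterbarg, \cite{KP}. For a Gaussian field whose variance has a unique maximum point, they express the tail of the maximum through the set $\mathcal K_0$ along which the variance falls more slowly than the correlation. When $\mathcal K_0$ is a manifold of positive codimension, they assume it to be of class $C^2$ and integrate over it the asymptotics of Pickands, \cite{pickands}, for its tangent planes; see Condition 6, Lemma 4 and Theorem 2 there.\footnote{All references to \cite{KP} are to the arXiv text. We have not consulted the published correction \cite{KPR}.} Formulas of this kind are known when the correlation has one index in all directions, \cite{MP}, \cite{Cheng}, for certain plane curves, \cite{Liu}, for products of manifolds with one index on each factor, \cite{Qiao}, and when one normalization serves at all points in suitable charts, \cite{Pit21}. In the generality of \cite{KP} the order of the asymptotics may change from one tangent plane to another. Our aim is to find how smooth the manifold must then be. It turns out that no fixed finite smoothness is enough.

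Let $X_0(\bt)$, $\bt\in\R^d$, be an a.s. continuous homogeneous Gaussian field with zero mean, unit variance and covariance function $r(\bt)$. Write
\[
P_0(A;u)=\mathbf P\Bigl(\sup_{\bt\in A}X_0(\bt)>u\Bigr),\qquad\Psi(u)=\mathbf P(X_0(\bo)>u).
\]

\begin{condition}\label{C1}
We have $r(\bt)<1$ for $\bt\neq\bo$. There are indices $\alpha_1,\dots,\alpha_d\in(0,2]$ and a continuous function $h$, positive for $\bt\neq\bo$, such that
\[
\lim_{u\to\infty}u^2\bigl(1-r(\bq(u)\bt)\bigr)=h(\bt)
\]
uniformly on compact sets, where $\bq(u)\bt=(u^{-w_1}t_1,\dots,u^{-w_d}t_d)$ and $w_i=2/\alpha_i$.
\end{condition}

This is the assumption of \cite{KP} without slowly varying factors. An example is $r(\bt)=\exp(-\sum|t_i|^{\alpha_i})$. Put
\[
w_-=\min w_i,\qquad w_+=\max w_i,\qquad\kappa=w_+/w_-,\qquad w(J)=\sum_{j\in J}w_j.
\]
A subscript $J\subset\{1,\dots,d\}$ selects the corresponding coordinates. The \emph{degree} $D(V)$ of a $k$-dimensional subspace $V$ is the largest $w(J)$ over the sets $J$, $|J|=k$, for which $\bt\mapsto\bt_J$ is injective on $V$. Denote by $\nu$ the $k$-dimensional volume. For a cube $A\subset V$, Pickands' theorem reads
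\begin{equation}\label{flat}
P_0(A;u)=(1+o(1))H_V\,\nu(A)\,u^{D(V)}\Psi(u),\qquad u\to\infty.
\end{equation}
The constants $H_V$ are positive and bounded in $V$, see (\ref{HV}) below.

\begin{condition}\label{C2}
$M$ is an embedded submanifold of $\R^d$ without boundary, of dimension $k\geq1$ and of class $C^p$, $p\geq1$.
\end{condition}

Here $p$ is real. A map is of class $C^p$ if its derivatives of order $\lfloor p\rfloor$ have increments $o(|x-y|^{p-\lfloor p\rfloor})$ locally uniformly. For integer $p$ this is the usual class. Let $V_\bt$ be the tangent space of $M$ at $\bt$.

For a field $X=\sigma X_0$ denote by $P(A;u)$ the corresponding probability, and put $f=(1-\sigma^2)/2$. In the present notation, Lemma 4 of \cite{KP} states that
\begin{equation}\label{KPf}
P(A;u)=(1+o(1))\Psi(u)\int_AH_{V_\bt}u^{D(V_\bt)}e^{-u^2f(\bt)}\nu(d\bt)
\end{equation}
for each of the $C^2$ manifolds $A$ which form $\mathcal K_0$. We study first the case $f=0$. Put
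\[
D=\max_{\bt\in M}D(V_\bt),\qquad M^*=\{\bt\in M:D(V_\bt)=D\},\qquad\mu(A)=\int_{A\cap M^*}H_{V_\bt}\nu(d\bt).
\]
The set $M^*$ is open in $M$. Call $A\subset M$ a \emph{Jordan set} if it is compact and its boundary in $M$ is $\nu$-null. We say that \emph{Pickands' formula holds on} $M$ if
\begin{equation}\label{PF}
P_0(A;u)=(\mu(A)+o(1))\,u^D\Psi(u)\quad\text{for every Jordan set }A\subset M.
\end{equation}

We prove that the right hand side of (\ref{PF}) is always a lower bound. Equality holds if $p\geq k$, if $p\geq\kappa$, or if $M$ is a hypersurface, and none of these three conditions can be weakened on its own. When the indices take two values, we find the exact critical smoothness and the exact worst exponent below it. For instance, there is a three-dimensional $C^2$ manifold in $\R^5$ for which (\ref{PF}) predicts the order $u^8\Psi(u)$, while the probability is $u^{9-o(1)}\Psi(u)$. Then we pass to (\ref{KPf}) for dilation invariant manifolds with power decay of the variance. The results are collected in Theorems \ref{T1} and \ref{T2}.

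The geometric ideas have several sources. The degree is that of Gromov, \cite{Gromov}, and of Magnani and Vittone, \cite{MV}, for submanifolds of graded groups. There one asks whether $M\setminus M^*$ is negligible for a Hausdorff measure. The cases $k=1$, $k=d-1$ and $\kappa=2$ of Proposition \ref{Pgen} parallel results in \cite{KM}, \cite{MTV} and \cite{MV}, respectively. The Gaussian problem asks for more, since a whole neighborhood of $M\setminus M^*$ has to be covered by boxes of one size. For this we use Yomdin's quantitative Sard theorem and Vitushkin's idea of counting components of sections, \cite{Yomdin}, \cite{YC}. A related use of adaptive dyadic subdivision appears in \cite{BP}. The map in Proposition \ref{Pex} is a version of Kaufman's, \cite{Kaufman}; see also \cite{Bates}.

\section{Homogeneous Gaussian fields}

Condition \ref{C1} is assumed from now on, and $c,C$ denote positive constants. Let $\chi$ be the continuous Gaussian field with $\chi(\bo)=0$, mean $-h(\bt)$ and $\operatorname{var}(\chi(\bt)-\chi(\mathbf s))=2h(\bt-\mathbf s)$. Pickands' lemma (\cite{book}, Lemma 6.1; \cite{KP}, Lemma 1) says that for any compact $T$,
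\[
P_0(\bq(u)T;u)/\Psi(u)\to H(T):=\mathbf E\exp\max_T\chi.
\]
Hence $H$ is subadditive and shift invariant. By dominated convergence it is continuous in the Hausdorff metric.

We call the boxes $\bq(u)(\mathbf n+[0,1]^d)$, $\mathbf n\in\Z^d$, \emph{cells}, and denote by $N_u(A)$ the number of cells which meet $A$. The next lemma puts standard estimates of the Double Sum Method in the form we need.

\begin{lemma}\label{L1}
Fix $R>0$ and a bounded set $S$, and let $\alpha=\min\alpha_i$.

(a) The convergence in Pickands' lemma is uniform in compact $T\subset[-R,R]^d$.

(b) Let $T,T'$ be compact sets of diameter at most $R$ at distance $\varrho$ from each other, with $\bq(u)(T\cup T')\subset S$. Then for large $u$,
\[
\mathbf P\Bigl(\max_{\bq(u)T}X_0>u,\ \max_{\bq(u)T'}X_0>u\Bigr)\leq C\Psi(u)\exp(-c\varrho^\alpha).
\]

(c) For large $u$ and all compact $A\subset S$, $\ cN_u(A)\leq P_0(A;u)/\Psi(u)\leq CN_u(A)$.
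\end{lemma}

\pf (a) It suffices to consider $u_n\to\infty$ and $T_n\to T$ in the Hausdorff metric. The upper bound follows by comparison with a closed neighborhood of $T$. Let $B_\gamma$ be the ball of radius $\gamma$ about zero. If $|\bt-\bt'|\leq\gamma$, then
\[
\mathbf P\bigl(X_0(\bq(u)\bt)>u\geq X_0(\bq(u)\bt')\bigr)\leq P_0(\bq(u)B_\gamma;u)-\Psi(u).
\]
So for any finite $F\subset T$ the lower limit is at least $H(F)-|F|(H(B_\gamma)-1)$. Let $\gamma\to0$ and then $F\to T$.

(b) We may assume $\varrho\geq1$. By Condition \ref{C1}, $1-r(\bt)\asymp\sum|t_i|^{\alpha_i}$ on bounded sets. Therefore the field $Y=\frac12(X_0(\bq(u)\mathbf s)+X_0(\bq(u)\bt))$ on $T\times T'$ has maximal variance $\sigma_Y^2\leq1-c\varrho^\alpha u^{-2}$, and $\mathbf E\max Y\leq C/u$ by Dudley's bound. The median of $\max Y$ does not exceed its mean, \cite{Kwapien}. So Borell's inequality, \cite{Borell}, gives $\mathbf P(\max Y>u)\leq\Psi((u-C/u)/\sigma_Y)$. It remains to use $\Psi(x+y)\leq\Psi(x)e^{-xy}$ for $x,y\geq0$, and $\Psi(u-C/u)=O(\Psi(u))$.

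(c) The upper estimate is the union bound. For any $L\geq1$ the set $\bq(u)^{-1}A$ contains $c_LN_u(A)$ points at mutual distances at least $L$. For large $L$, by (b), the double sum in the Bonferroni inequality for these points is at most half of the single sum.\epf

For later use we allow the parameter set to shrink. Put
\[
\Pi_{u,v}(A)=\frac{P_0(\bq(u/v)A;u)}{v^D\Psi(u)},\qquad u\geq v.
\]
Limits of $\Pi_{u,v}$ are taken as $v\to\infty$, uniformly in $u\geq v$. By Lemma \ref{L1}(c),
\begin{equation}\label{PiN}
\Pi_{u,v}(A)\asymp v^{-D}N_v(A).
\end{equation}
If $A,A'$ are disjoint compact sets, their images under $\bq(v)^{-1}$ are at distance at least $cv^{w_-}$ and meet polynomially many unit cubes. So by Lemma \ref{L1}(b),
\begin{equation}\label{sep}
\mathbf P\Bigl(\max_{\bq(u/v)A}X_0>u,\ \max_{\bq(u/v)A'}X_0>u\Bigr)=o(\Psi(u)).
\end{equation}

Let $J$ realize the degree of a subspace $V$. Write $V=\{Bz:z\in\R^J\}$, where $(Bz)_J=z$. For $i\notin J$ the entry $B_{ij}$ is, up to sign, the minor of $B$ with rows $(J\setminus\{j\})\cup\{i\}$. Hence $B_{ij}=0$ if $w_i>w_j$. Let $B^0$ be obtained from $B$ by deleting, that is, replacing with zeros, the entries with $w_i<w_j$. Put
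\begin{equation}\label{HV}
H_V=\det(B^\top B)^{-1/2}\lim_{L\to\infty}L^{-k}H(B^0[0,L]^k).
\end{equation}
The limit exists by subadditivity. The next lemma with $M=V$ gives (\ref{flat}), so $H_V$ does not depend on $J$, and it is positive by (\ref{PiN}). If $J$ is chosen with the largest possible minor, then $|B^0_{ij}|\leq1$, whence $H_V\leq H([-k,k]^d)$.

\begin{lemma}\label{L2}
If $M$ is of class $C^1$ and $A\subset M^*$ is a Jordan set, then $\Pi_{u,v}(A)\to\mu(A)$.
\end{lemma}

\pf Near any point of $M^*$ the manifold is a graph $\phi(z)$, $z\in\R^J$, with $\phi_J(z)=z$ and $w(J)=D$. By the union bound and (\ref{sep}), we may assume that $A=\phi(G)$ lies in one such chart. Put $B(z)=\phi'(z)$. Since $D$ is the maximal degree, $B_{ij}(z)\equiv0$ for $w_i>w_j$. Hence
\[
\bq(v)^{-1}\bigl(\phi(z+\bq_J(v)y)-\phi(z)\bigr)\to B^0(z)y
\]
uniformly in $z$ near $G$ and in bounded $y$.

Fix an integer $L$ and split $\R^J$ into blocks $\bq_J(v)L(n+[0,1]^k)$. Sum $\Pi_{u,v}$ over the images of the blocks which meet $G$, or of those contained in $G$. By Lemma \ref{L1}(a), both sums tend to
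\[
\int_GL^{-k}H(B^0(z)[0,L]^k)\,dz.
\]
To bound the double sum, split each block into $L^k$ equal pieces. There are $O(v^D)$ pieces. Their images under $\bq(v)^{-1}\phi$ have bounded diameters and project onto the unit cubes of a lattice in $\R^J$. By Lemma \ref{L1}(b), pairs of pieces from different blocks contribute at most $Cv^D\Psi(u)/L$. Now let $L\to\infty$ and use bounded convergence.\epf

Let $\omega\geq0$ be a continuous function on $M$ whose zero set is $M\setminus M^*$.

\begin{proposition}\label{Pcrit}
Let $M$ be of class $C^1$. Then $\liminf\Pi_{u,v}(A)\geq\mu(A)$ for every Jordan set $A$. Pickands' formula holds on $M$ if and only if
\begin{equation}\label{N}
\lim_{\theta\to0}\limsup_{u\to\infty}u^{-D}N_u(K\cap\{\omega\leq\theta\})=0
\end{equation}
for every compact $K\subset M$. In this case $\Pi_{u,v}(A)\to\mu(A)$ for every Jordan set $A$.
\end{proposition}

\pf For the lower bound, exhaust $M^*\cap\operatorname{int}A$ by Jordan sets and use Lemma \ref{L2}. Assume (\ref{N}). The set $A\cap\{\omega\geq\theta\}$ lies in a Jordan subset of $A\cap M^*$, and the rest of $A$ is controlled by (\ref{PiN}). Hence $\limsup\Pi_{u,v}(A)\leq\mu(A)$. Conversely, the sets $K\cap\{\omega\leq\theta\}$ lie in Jordan sets whose $\mu$-measure tends to zero with $\theta$. So (\ref{PF}) and (\ref{PiN}) imply (\ref{N}).\epf

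\section{Coverings of smooth manifolds}

Property (\ref{N}) is local and does not depend on the choice of $\omega$. So fix a $C^p$ chart $\phi:\Omega\to M$, $\Omega\subset\R^k$, a compact $K\subset\Omega$, and a compact neighborhood $K'\subset\Omega$ of $K$. Regard $\omega$ as a function on $\Omega$. To obtain Pickands' formula it is enough to prove that
\begin{equation}\label{goal}
\limsup_{u\to\infty}u^{-D}N_u(\phi(E))\leq C\max_E\omega\quad\text{for all compact }E\subset K.
\end{equation}
Constants do not depend on $E$, on $u$, or on the number $\eta$ below. Put
\[
\Phi=\bq(u)^{-1}\phi,\qquad\varepsilon=u^{-w_-},\qquad\tau=u^{-w_+}=\varepsilon^\kappa.
\]
For a cube $Q$, denote by $2Q$ and $3Q$ its concentric enlargements. By Taylor's formula, for any $\eta\in(0,1)$ there is $\ell_0\leq1$ with the following property. If $Q$ has side $\ell\leq\ell_0$ and meets $K'$, then
\begin{equation}\label{Taylor}
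|\phi-\hat\phi|+\ell\|\phi'-\hat\phi'\|\leq\eta\ell^p\quad\text{on }3Q
\end{equation}
for a polynomial map $\hat\phi$ of degree at most $p$.

For an $i\times k$ matrix $B$, $i\leq k$, let $s(B)=\min_{|y|=1}|B^\top y|$ be its least singular value. If $|I|=i$, $x\in Q$ and $\gamma\leq\ell$, then the $\gamma$-neighborhood of $\phi_I(Q)$ in $\R^I$ has volume at most
\begin{equation}\label{slab}
C\ell^i\bigl(s(\phi_I'(x))+\gamma/\ell+o(1)\bigr),\qquad\ell\to0.
\end{equation}
Indeed, it lies in a ball of radius $C\ell$ and in a slab whose width is $C\ell$ times the bracket.

We use two known facts from semialgebraic geometry.

\textbf{(F1)} For a fixed semialgebraic family of sets there is $C$ such that each bounded member $Z$ has at most $C$ connected components, and two points of one component can be joined in $Z$ by a piecewise smooth curve of length at most $C\operatorname{diam}Z$; see \cite{YC}, Chapter 4.

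\textbf{(F2)} Let $G:\R^k\to\R^i$, $i\leq k$, be a polynomial map of degree at most $n$, and let $\lambda_1\geq\dots\geq\lambda_i\geq0$. Consider the points of a ball of radius $\ell$ at which the singular values of $G'$ are at most $\lambda_1,\dots,\lambda_i$, respectively. For any $\zeta>0$ their image is covered by $C(k,n)\sum_{j=0}^i\lambda_1\cdots\lambda_j(\ell/\zeta)^j$ balls of radius $\zeta$; see \cite{Yomdin} and \cite{YC}, Chapter 7.

Let $G$ be a map with $m\leq d$ components. Call a set $I$ of components \emph{dominant} for $G$ at $x$ if
\[
|G'(x)y|\leq d\,|G_I'(x)y|\quad\text{for all }y\in\R^k.
\]
This property depends only on the range of $G'(x)$. If $\operatorname{rank}G'(x)\leq\rho\leq m$, there is a dominant set of $\rho$ elements. Indeed, choose among the rows a basis of the row space which spans the largest volume. By Cramer's rule the other rows have coefficients of modulus at most one in it. Then add arbitrary indices.

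\begin{lemma}\label{L3}
Let $|G-\hat G|+\ell\|G'-\hat G'\|\leq\zeta$ on a cube $Q$ of side $\ell$, where $\hat G$ is polynomial of degree at most $p$. Fix $I$ and $z\in\R^I$. Let $Z_0$ be the set of $x\in Q$ at which $I$ is dominant and $|G_I(x)-z|\leq\zeta$. Then $G(Z_0)$ is covered by $C(d,p)$ balls of radius $\zeta$.
\end{lemma}

\pf Rescale so that $\ell=\zeta=1$. Then $Z_0$ lies in the set $Z$ of $x\in Q$ such that
\[
|\hat G_I(x)-z|\leq2\quad\text{and}\quad|\hat G'(x)y|\leq d\,|\hat G_I'(x)y|+(d+1)|y|\ \text{ for all }y.
\]
The graph of $\hat G_I$ over $Z$ has bounded diameter and belongs to a fixed semialgebraic family. Along a curve in this graph, $\hat G$ changes by at most $C$ times its length. By (F1), $\hat G(Z)$ is a union of boundedly many sets of bounded diameter.\epf

Let $1\leq i=|I|\leq k$, let $Q$ be a cube as in (\ref{Taylor}), and put $\zeta=\eta\ell^p$. Call $Q$ \emph{bad} for $z\in\R^I$ if there is $x\in3Q$ with
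\[
|\phi_I(x)-z|\leq10\zeta\quad\text{and}\quad s(\phi_I'(x))\leq20\zeta/\ell,
\]
and \emph{good} for $z$ otherwise. Call a continuous path in $\Omega$ \emph{$I$-regular} if along it $\phi_I$ is constant and $\phi_I'$ has rank $i$.

\begin{lemma}\label{L4}
(a) The values $z$ for which $Q$ is bad are covered by $C(\ell/\zeta)^{i-1}$ balls of radius $\zeta$.

(b) If $Q$ is good for $z$, one can mark at most $C$ points of $2Q$ so that the following holds. Every $x\in Q$ with $|\phi_I(x)-z|\leq\zeta$ is joined by an $I$-regular path to a point at distance at most $(\ell/\zeta)|\phi_I(x)-z|$ from a marked point.
\end{lemma}

\pf (a) Such a value lies within $11\zeta$ of $\hat\phi_I(x)$ for some $x\in3Q$ with $s(\hat\phi_I'(x))\leq21\zeta/\ell$. Apply (F2) with $\lambda_1=\dots=\lambda_{i-1}=C$ and $\lambda_i=21\zeta/\ell$, and note that $\zeta\leq\ell$.

(b) Write $G=\phi_I$, $\hat G=\hat\phi_I$, and rescale so that $\ell=\zeta=1$. On the set $U=\{x\in\operatorname{int}3Q:|G(x)-z|<10\}$ we have $s(\hat G')\geq19$. There the smooth matrix function $B=\hat G'^\top(\hat G'\hat G'^\top)^{-1}$ satisfies $\|B\|\leq1/19$ and $\|G'B-\mathrm{Id}\|\leq1/19$. Let $W=\{x\in2Q:|G(x)-z|\leq3\}$. For $x\in W$ and $|y-z|\leq1$ solve
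\[
\dot\gamma=-B(\gamma)(G(\gamma)-y),\qquad\gamma(0)=x.
\]
While $\gamma$ is in $U$, we have $|G(\gamma(t))-y|\leq e^{-t/2}|G(x)-y|$. So its length is at most $\frac2{19}|G(x)-y|\leq\frac8{19}$. Hence $\gamma$ stays in a compact subset of $U$ and converges to a point $\Theta(x,y)\in U\cap G^{-1}(y)$. The convergence is uniform in $x$, so $\Theta(\cdot,y)$ is continuous. Moreover,
\begin{equation}\label{Theta}
|\Theta(x,y)-x|\leq|G(x)-y|.
\end{equation}

By (F1), the set $Z=\{x\in Q:|\hat G(x)-z|\leq2\}\subset W$ has at most $C$ components. In each of them choose a point $x^0$, and mark $x^*=\Theta(x^0,z)$. A point $x$ as in the statement lies in $Z$. Join it inside $Z$ to the corresponding $x^0$, and continue along the trajectory to $x^*$. This path lies in $W$. Its image under $\Theta(\cdot,G(x))$ is an $I$-regular path from $x$ to $\Theta(x^*,G(x))$. By (\ref{Theta}), the endpoint is within $|G(x)-z|$ of $x^*$.\epf

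\section{Gaussian fields on manifolds of finite smoothness.}

\subsection{Case of arbitrary indices.}

\begin{proposition}\label{Pgen}
Under Conditions \ref{C1} and \ref{C2}, Pickands' formula holds on $M$ in each of the following cases:

(a) $p\geq\kappa$;\qquad (b) $k\geq d-1$;\qquad (c) $p\geq k$;

(d) $p\geq k-1$, $\bo\notin M$, and $\bq(\lambda)M=M$ for all $\lambda>0$.
\end{proposition}

\pf We prove (\ref{goal}) with $\omega=\max\{s(\phi_J'):|J|=k,\ w(J)=D\}$. Notice that $\det\phi_J'\equiv0$ if $w(J)>D$, and $|\det\phi_J'|\leq C\omega$ if $w(J)=D$.

(a) Take $p=\kappa$. Cover $E$ by at most $C\ell^{-k}$ cubes $Q$ of side $\ell=\eta^{-1/\kappa}\varepsilon$, each meeting $E$. Since $\eta\ell^\kappa=\tau$, Lemma \ref{L3} applies to $\Phi$ with $\zeta=1$. At any point some $J$ with $|J|=k$ is dominant for $\Phi$. Then $\Phi_J'$ is injective there, so $w(J)\leq D$. Cover each $\Phi_J(Q)$ by unit balls. Lemma \ref{L3} and (\ref{slab}) with $\gamma=\varepsilon$ give, for $x\in Q\cap E$,
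\[
N_u(\phi(Q))\leq C\sum_{w(J)\leq D}u^{w(J)}\ell^k\bigl(s(\phi_J'(x))+\eta^{1/\kappa}+o(1)\bigr).
\]
Sum over $Q$, let $u\to\infty$, and then let $\eta\to0$.

(b) If $k=d$, then $M^*=M$. If $k=d-1$, choose a graph chart, $\phi_J(x)=x$, and let $i$ be the remaining index. At most $Cu^{w(J)}$ boxes $\bq_J(u)(n+[0,1]^k)$ meet $E$. Over each of them the graph meets at most $C(1+\sum_{j\in J}u^{w_i-w_j}\max|\partial_j\phi_i|)$ cells, the maximum being taken over the box. The numbers $1$ and $\pm\partial_j\phi_i$ are the minors with rows $J$ and $(J\setminus\{j\})\cup\{i\}$. This gives (\ref{goal}).

(c) Fix $\eta$. Call $I$ \emph{independent} if $\phi_I'$ has rank $|I|$ at some point of $\Omega$. Such a set extends to the rows of a nonzero minor of order $k$, so
\begin{equation}\label{indep}
w(I)\leq D-(k-|I|)w_-.
\end{equation}
Let $\xi$ be uniformly distributed in $[0,1]^d$. Call the points of $\bq_I(u)(\xi_I+\Z^I)$ \emph{grid values}. The mean number of grid values in a subset of $\R^I$ is $u^{w(I)}$ times its volume.

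Consider a cell $\bq(u)T$ which meets $\phi(E)$. Assign to it a pair $(I,x)$, $x\in\Omega$, with the largest possible $|I|$ subject to three requirements: $I$ is independent, $\phi_I(x)$ is a grid value, and $\Phi(x)$ is within $|I|$ of $T$ in the maximum norm. The empty set is admitted, so such a pair exists. Since $\phi$ is an embedding, $x$ lies in any given compact neighborhood $E'\subset K'$ of $E$ for large $u$. We claim that
\begin{equation}\label{stay}
|\Phi(x')-\Phi(x)|_\infty<1\quad\text{for all }x'\text{ on any $I$-regular path starting at }x.
\end{equation}
Otherwise stop the path when some $\Phi_j$ has first changed by $1$. Then $j\notin I$, and $\phi_j$ has taken a grid value on the way. If $I\cup\{j\}$ were not independent, $\phi_j$ would be locally constant on the regular part of each level set of $\phi_I$, hence constant on the path. So $I\cup\{j\}$ is independent, contrary to the maximality of $|I|$.

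By (\ref{stay}), $I\neq\varnothing$ for large $u$. We now count the cells with a given $I$.

Let $|I|=k$. By the area formula, the mean number of $x\in E'$ at which $\phi_I$ takes a grid value is $u^{w(I)}\int_{E'}|\det\phi_I'|$. Each $x$ serves boundedly many cells.

Let $1\leq i=|I|<k$. For each grid value $z\in\phi_I(K')$, start from a fixed finite cover of $K'$ by cubes of side $\ell_0$. Split a cube into $2^k$ equal cubes whenever it is bad for $z$ and its side exceeds $\tau$, and discard the cubes which miss $K'$. The point $x$ lies in one of the final cubes for $z=\phi_I(x)$. If this cube has side at most $\tau$, its image under $\Phi$ has bounded diameter. If it is good, then by Lemma \ref{L4}(b) and (\ref{stay}), $\Phi(x)$ is within $1$ of the image of a marked point. So each pair of a grid value and a final cube serves boundedly many cells. A final cube is either initial or a child of a bad one. By Lemma \ref{L4}(a), a cube of side $\ell$ is bad for a set of values of volume at most $C\ell^{i-1+p}$. Hence the mean number of pairs is at most
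\begin{equation}\label{dyadic}
Cu^{w(I)}\Bigl(1+\sum_{\tau<\ell\leq\ell_0}\ell^{\,p-k+i-1}\Bigr)\leq Cu^{w(I)}\log u,
\end{equation}
where $\ell$ runs over the numbers $2^{-n}\ell_0$. By (\ref{indep}) this is $o(u^D)$. Taking the mean over $\xi$ and letting $E'$ shrink to $E$, we get (\ref{goal}).

(d) By (c) we may assume $k\geq2$. Estimate (\ref{dyadic}) remains true for $i\geq2$, so it suffices to exclude $I=\{j\}$. Almost surely no grid value $z$ is zero. Then the level set $M\cap\{t_j=z\}$ is regular and transversal to the orbits $\lambda\mapsto\bq(\lambda)\bt$. By (\ref{stay}), its component $\Gamma$ through $\phi(x)$ is a compact manifold of dimension $k-1$ inside the chart. Take the chart so small that some coordinate $t_l$ does not vanish on it, and that projection along the orbits maps it into one chart of a section $M\cap\{t_l=\mathrm{const}\}$. On $\Gamma$ this projection is a local diffeomorphism. Its image is then a nonempty open and compact subset of $\R^{k-1}$, which is impossible.\epf

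\subsection{Two indices case.}

\begin{condition}\label{C3}
The numbers $w_i$ take exactly two values: $m$ of them equal $w_+$, and $d-m$ equal $w_-$.
\end{condition}

Call the $m$ coordinates with $w_i=w_+$ \emph{rough}. Let $\rho$ be the maximal rank of the projection of $V_\bt$, $\bt\in M$, onto the rough coordinates. Then $D=\rho w_++(k-\rho)w_-$, and $M^*$ is the set where the rank equals $\rho$. The rank is never less than $k-(d-m)$. So if $\rho=0$ or $\rho=k-(d-m)$, then $M^*=M$, and $C^1$ suffices by Lemma \ref{L2}. The remaining cases are
\begin{equation}\label{range}
\max(0,k-d+m)<\rho\leq\min(k,m).
\end{equation}
Put $a=k-\rho+1$, $b=m-\rho+1$, and
\begin{align}
\Delta(p)&=w_-\Bigl[(\kappa-p)\min\Bigl(\frac ap,b\Bigr)-(\kappa-1)\Bigr],\label{Delta}\\
p^*&=\min\Bigl(\frac{a\kappa}{a+\kappa-1},\ \kappa-\frac{\kappa-1}b\Bigr).\label{pstar}
\end{align}
The function $\Delta$ decreases strictly on $[1,\kappa]$, and $p^*\in[1,\kappa)$ is its zero.

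\begin{proposition}\label{Ptwo}
Assume Conditions \ref{C1}--\ref{C3} and (\ref{range}). If $p\geq p^*$, Pickands' formula holds on $M$. If $p<p^*$, then $P_0(A;u)=o(u^{D+\Delta(p)})\Psi(u)$ for every compact $A\subset M$.
\end{proposition}

\pf Let $g$ consist of the rough components of $\phi$. Below $I$ runs over the sets of $\rho$ rough indices, and $\omega=\max_Is(\phi_I')$. Both assertions follow once we show that, for $1\leq p\leq p^*$ and any $\eta$,
\begin{equation}\label{two}
N_u(\phi(E))\leq Cu^D\bigl(\max_E\omega+o(1)\bigr)+C\eta\,u^{D+\Delta(p)}.
\end{equation}
Notice that $u^D=\tau^{-\rho}\varepsilon^{1-a}$. For a cube $Q$ of side at most $\varepsilon$, $N_u(\phi(Q))$ is at most $C$ times the number of $\tau$-balls needed to cover $g(Q)$.

If $a=1$, then $\rho=k$, $p=1$ and $\Delta(p)=0$. Take cubes of side $\ell=\tau/\eta$. By Lemma \ref{L3} and (\ref{slab}), each $g(Q)$ is covered by $C(\ell/\tau)^k(\max_E\omega+\eta+o(1))$ balls of radius $\tau$, and (\ref{two}) follows.

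Now let $a\geq2$, so that $p<a$. Cover $E$ by at most $C\varepsilon^{-k}$ \emph{initial} cubes of side $\varepsilon$, each meeting $E$. Let $\delta$ be the largest of the numbers $2^{-n}\varepsilon$ with $\eta\delta^p\leq\tau$. Since $p<\kappa$, we have $\delta<\varepsilon$ for large $u$. For $z$ in the lattice $(\tau/\sqrt\rho)\Z^I$ put
\[
E_{I,z}=\{x\in\Omega:\ I\text{ is dominant for }g\text{ at }x,\ |\phi_I(x)-z|\leq\tau\}.
\]
These sets cover $\Omega$, because $\operatorname{rank}g'\leq\rho$.

\emph{Claim. If $Q$ has side $\delta$, or has side $\ell\geq2\delta$ and is good for $z$, then $g(Q\cap E_{I,z})$ is covered by $C$ balls of radius $\tau$.}

The first case is Lemma \ref{L3} with $\zeta=\tau$. In the second case $\zeta=\eta\ell^p>\tau$ and $\ell\tau/\zeta\leq2\delta$. By Lemma \ref{L4}(b), any $x\in Q\cap E_{I,z}$ is joined by an $I$-regular path to a point $x'$ within $2\delta$ of a marked point. Near any point of this path $\phi_I'$ has rank $\rho$, while $\operatorname{rank}g'\leq\rho$. By the rank theorem, locally $g=\psi\circ\phi_I$ with $\psi\in C^1$. So both $g$ and the range of $g'$ are constant on the path. Hence $g(x')=g(x)$ and $x'\in E_{I,z}$. The points $x'$ lie in boundedly many cubes of side $\delta$, and the first case applies. This proves the claim.

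By (\ref{slab}), the number of triples $(Q,I,z)$ with an initial cube $Q$ which meets $E_{I,z}$ is at most
\[
C\varepsilon^{-k}(\varepsilon/\tau)^\rho\bigl(\max_E\omega+o(1)\bigr)=Cu^D\bigl(\max_E\omega+o(1)\bigr).
\]
By the claim, the triples with $Q$ good for $z$ give the first term of (\ref{two}). We bound the contribution of the other triples in two ways.

\emph{First bound.} For each $(I,z)$ split the bad cubes dyadically, until they become good or reach side $\delta$. The claim applies to every final cube. By Lemma \ref{L4}(a), a cube of side $\ell\geq2\delta$ is bad for at most $C(\ell/\zeta)^{\rho-1}(\zeta/\tau)^\rho=C\eta\ell^{p+\rho-1}\tau^{-\rho}$ lattice points. There are at most $C\ell^{-k}$ cubes of side $\ell$. Since $p<a$, the total contribution is at most
\[
C\eta\tau^{-\rho}\sum_{\delta<\ell\leq\varepsilon}\ell^{p-a}\leq C\tau^{1-\rho}\delta^{-a}\leq C\eta^{a/p}u^D\varepsilon^{\kappa-1-(\kappa-p)a/p}.
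\]

\emph{Second bound.} Do not split, and put $\zeta=\eta\varepsilon^p>\tau$. The values for which an initial cube is bad lie in $C(\varepsilon/\zeta)^{\rho-1}$ balls of radius $\zeta$. By Lemma \ref{L3}, applied with $2\zeta$, the part of the image which corresponds to one such ball is covered by $C$ balls of radius $2\zeta$ in $\R^m$. So the total contribution is at most
\[
C\varepsilon^{-k}(\varepsilon/\zeta)^{\rho-1}(\zeta/\tau)^m=C\eta^bu^D\varepsilon^{\kappa-1-(\kappa-p)b}.
\]
The smaller of the two bounds is at most $C\eta u^{D+\Delta(p)}$, and (\ref{two}) follows.\epf

\subsection{Subcritical case.}

\begin{proposition}\label{Pex}
Assume Conditions \ref{C1} and \ref{C3}, let $k,\rho$ satisfy (\ref{range}), and let $1\leq p<p^*$. There are a $C^p$ manifold $M$ with these $k,\rho$ and a Jordan set $A\subset M$ such that
\[
P_0(A;u)=u^{D+\Delta(p)-o(1)}\Psi(u),\qquad u\to\infty.
\]
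\end{proposition}

\pf We construct a nonconstant $C^p$ map $g:\R^a\to\R^b$, supported in $(0,1)^a$, with $\operatorname{rank}g'\leq1$ everywhere. Its graph over $[0,1]^a$ will need at least
\begin{equation}\label{count}
\varepsilon^{-a-(\kappa-p)\min(a/p,\,b)+o(1)}
\end{equation}
translates of $[0,\varepsilon]^a\times[0,\tau]^b$ to be covered.

Take $p_1\in(p,\kappa)$ and a large integer $n$. Put
\[
\lambda=\frac1{2n},\qquad\theta=\lambda^{p_1},\qquad n_0=\min\bigl(n^a,\lfloor1/(4\theta)\rfloor^b\bigr).
\]
Split $[0,1]^a$ into $n^a$ equal cubes. Let $S_l$ be the homothety of $[0,1]^a$ onto the cube of side $\lambda$ concentric with the $l$-th of them. Let $\varphi_l$ be a smooth function supported inside the $l$-th cube and equal to one near $S_l[0,1]^a$. Choose $v_1,\dots,v_{n_0}\in[0,1]^b$ at mutual distances at least $4\theta$ in the maximum norm, and put $v_l=0$ for $l>n_0$. Define
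\[
g_0=\sum_l\varphi_lv_l,\qquad g_j=\theta^j\sum_{l_1,\dots,l_j}g_0\circ(S_{l_1}\circ\dots\circ S_{l_j})^{-1},\qquad g=\sum_{j\geq0}g_j.
\]
The derivatives of $g_j$ of any order $i$ are $O(\lambda^{(p_1-i)j})$. So the series converges in every H\"older norm of order less than $p_1$, and $g\in C^p$. The derivative $g_j'$ vanishes outside the cubes $S_{l_1}\circ\dots\circ S_{l_j}[0,1]^a$, and also on the cubes of the next generation. Hence at each point at most one $g_j'$ is nonzero, and it has rank one.

A sequence of digits $l_1,l_2,\dots$ determines a point $x$ common to the nested cubes, and $g(x)=\sum_{j\geq1}\theta^{j-1}v_{l_j}$. If two sequences first differ at place $j$, then $|x-x'|_\infty\geq\lambda^j$. If in addition both digits at this place are at most $n_0$, then
\[
|g(x)-g(x')|_\infty\geq4\theta^j-\frac{\theta^j}{1-\theta}\geq2\theta^j.
\]
Put $j_1=\lfloor\log\varepsilon/\log\lambda\rfloor$ and $j_2=\lfloor\log\tau/\log\theta\rfloor\geq j_1$. Take all sequences with arbitrary digits up to place $j_1$, digits at most $n_0$ from there up to place $j_2$, and digit $1$ afterwards. Any two of the resulting points are $\varepsilon$-separated in $x$ or $\tau$-separated in $g(x)$. Their number is
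\[
n^{aj_1}n_0^{j_2-j_1}\geq c\,\varepsilon^{-\gamma},\qquad\gamma=\frac{a\log n+(\kappa/p_1-1)\log n_0}{\log2n}.
\]
As $n\to\infty$ and $p_1\downarrow p$, we have $\gamma\to a+(\kappa-p)\min(a/p,b)$.

Now take a sequence of such maps along which $\gamma$ tends to this limit. Place their rescaled copies in disjoint cubes of $(0,1)^a$ which accumulate at one interior point. Add them with positive coefficients so small that the series converges in $C^p$. Each rescaling changes covering numbers by a factor bounded in $u$. So the sum, denoted again by $g$, has all the required properties.

Finally, let
\[
M=\{(x,0;\,g(x),y):x\in\R^a,\ y\in\R^{\rho-1}\}\subset\R^{d-m}\times\R^m,
\]
where the second factor holds the rough coordinates. This is possible since $a\leq d-m$ by (\ref{range}). The manifold has dimension $k$ and maximal rank $\rho$. Let $A$ be its part over the unit cube. Then $N_u(A)$ is at least $c\tau^{1-\rho}$ times (\ref{count}), which is $u^{D+\Delta(p)-o(1)}$. Lemma \ref{L1}(c) gives the lower bound, and Proposition \ref{Ptwo} gives the upper one.\epf

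\subsection{Case of unique maximum point of variance.}

Let $X=\sigma X_0$ on a compact neighborhood $S$ of zero. Here $\sigma$ is continuous and positive, and $\sigma(\bt)<\sigma(\bo)=1$ for $\bt\neq\bo$. In \cite{KP} the set $\mathcal K_0$ consists of the points of $S\setminus\{\bo\}$ at which
\[
h_1(\bt)=\lim_{u\to\infty}u^2\bigl(1-\sigma^2(\bq(u)\bt)\bigr)
\]
vanishes. Since $h_1(\bq(\lambda)\bt)=\lambda^{-2}h_1(\bt)$, it is the part in $S$ of a dilation invariant set. This suggests the following assumption.

\begin{condition}\label{C4}
$M$ is a closed subset of $\R^d\setminus\{\bo\}$, and $\bq(\lambda)M=M$ for all $\lambda>0$. Moreover, $f(\bt)/f_0(\bt)\to1$ as $\bt\to\bo$ in $M$, where $f_0$ is continuous and positive on $M$, and $f_0(\bq(\lambda)\bt)=\lambda^{-2\beta}f_0(\bt)$ with $\beta>1$.
\end{condition}

Put $v=u^{1-1/\beta}$, and $f_u(\bt)=u^2f(\bq(u/v)\bt)$ for $\bt\in M\cap\bq(v/u)S$. Then $f_u\to f_0$ locally uniformly on $M$, and $f_u\geq cf_0$.

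\begin{proposition}\label{Pcone}
Under Conditions \ref{C1}, \ref{C2} and \ref{C4}, the right hand side of (\ref{KPf}) for $A=M\cap S$ is equivalent to
\begin{equation}\label{cone}
v^D\Psi(u)\int_Me^{-f_0}d\mu,
\end{equation}
and the integral is positive and finite. If Pickands' formula holds on $M$, then $P(M\cap S;u)$ is equivalent to (\ref{cone}) as well.
\end{proposition}

\pf Put $\mu_u(d\bt)=H_{V_\bt}u^{D(V_\bt)}\nu(d\bt)$. Passing from $V$ to $\bq(\lambda)V$ changes neither $J$ nor $B^0$ in (\ref{HV}), and it multiplies volumes in $\R^J$ by $\lambda^{-D(V)}$. Hence $\mu_u(\bq(\lambda)A)=\mu_{u/\lambda}(A)$. So the integral in (\ref{KPf}) equals $\int e^{-f_u}d\mu_v$. Consider the compact layers $A_{y,y'}=\{y\leq f_0\leq y'\}$, $0<y<y'$. By the same scaling, $\mu_1(A_{y,2y})\leq C(y^{kw_-/2\beta}+y^{D/2\beta})$. Therefore $e^{-cf_0}$ is $\mu_1$-integrable. Since $v^{-D}\mu_v\leq\mu_1$, the first assertion follows by dominated convergence.

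Now assume Pickands' formula. The level sets of $f_0$ are disjoint linear images of each other, so they are $\nu$-null, and the layers are Jordan sets. On a layer,
\[
u/\sigma(\bq(u/v)\bt)=u+(f_0(\bt)+o(1))/u.
\]
Also $\Psi(u+y/u)\sim e^{-y}\Psi(u)$. By Proposition \ref{Pcrit}, all limit points of the ratio $P(\bq(u/v)A_{y,y'};u)/(v^D\Psi(u))$ lie between $e^{-y'}\mu(A_{y,y'})$ and $e^{-y}\mu(A_{y,y'})$. Split $A_{\theta,1/\theta}$ into thin layers. Use the union bound from above, and (\ref{sep}) for slightly smaller disjoint layers from below. We find that the ratio for $A_{\theta,1/\theta}$ tends to the integral of $e^{-f_0}d\mu$ over this set.

It remains to bound the rest of $M$. Put $n(v)=N_v(\{f_0\leq1\})$. By (\ref{PiN}) and scaling, $n(v)\leq n(v/2)+Cv^D$ for $v\geq1$, and $n(v)\leq C$ for $v\leq1$. Hence
\[
N_v(\{f_0\leq y\})=n(vy^{1/2\beta})\leq C(1+v^Dy^{D/2\beta}).
\]
By Lemma \ref{L1}(c), the set $\{f_0\leq\theta\}$ adds at most $C\theta^{D/2\beta}+o(1)$ to the ratio. On $S\cap\bq(u/v)A_{y,2y}$ we have $u/\sigma\geq u+cy/u$, and this set is empty unless $y\leq Cu^2$. So for $y\geq1$ it adds at most $Cy^{D/2\beta}e^{-cy}$. Sum over $y=2^j/\theta$, $j\geq0$, and let $\theta\to0$.\epf

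\begin{proposition}\label{Pconeex}
Let $1\leq p<k-1$ and $d=k+3$. There are $X=\sigma X_0$ and $M$ which satisfy Conditions \ref{C1}, \ref{C2} and \ref{C4} and have the following properties. The set $M\cap S$ has finite volume, $h_1=0$ on $M$, $h_1=\infty$ outside $M\cup\{\bo\}$, and for some $\Delta>0$,
\[
P(M\cap S;u)\geq v^{D+\Delta-o(1)}\Psi(u).
\]
\end{proposition}

\pf Put $a=k-1$ and $b=2$. Take $\kappa$ so large that $p<p^*$ in (\ref{pstar}), and let $\Delta=\Delta(p)$ with $w_-=1$. Let $r(\bt)=\exp(-\sum|t_i|^{\alpha_i})$, with $w_i=1$ for the first $k$ coordinates and $w_i=\kappa$ for the last three.

Take a smooth compact hypersurface $\Sigma\subset\R^k$ which contains $[0,1]^{k-1}\times\{0\}$. Place on this flat piece the map $g$ from the proof of Proposition \ref{Pex}, and extend it by zero to $\Sigma$. Put
\[
M=\{(\lambda x,\ \lambda^\kappa g(x),\ \lambda^\kappa):x\in\Sigma,\ \lambda>0\}.
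\]
This is a dilation invariant $C^p$ manifold of dimension $k$, with closure $M\cup\{\bo\}$. Its bounded parts have finite volume. Its projection onto the last three coordinates has maximal rank two, so $D=2\kappa+k-2$.

Let $A=M\cap\{1/2\leq t_d\leq1\}$. Each section $t_d=\mathrm{const}$ of $A$ is the image of the graph of $g$ under a diagonal map with entries in $[1/2,1]$. Taking sections at distance $2v^{-\kappa}$ from each other, we get from (\ref{count}) that $N_v(A)\geq v^{D+\Delta-o(1)}$.

Let $S=[-R,R]^{d-1}\times[-1,1]$ with large $R$, and
\[
\sigma^{-2}(\bt)=1+2t_d^2+\operatorname{dist}(\bt,M)^{1/\kappa}.
\]
The only maximum point of $\sigma$ is zero. Condition \ref{C4} holds with $f_0=t_d^2$ and $\beta=\kappa$, so $h_1=0$ on $M$. For $u\geq1$ we have $\operatorname{dist}(\bq(u)\bt,M)\geq u^{-\kappa}\operatorname{dist}(\bt,M)$, so $h_1=\infty$ outside $M\cup\{\bo\}$. On $\bq(u/v)A$ we have $u/\sigma\leq u+1/u$. By Lemma \ref{L1}(c), $P(M\cap S;u)\geq cN_v(A)\Psi(u)$.\epf

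\subsection{Main result}

The propositions above combine into two theorems.

\begin{theorem}\label{T1}
Let Conditions \ref{C1} and \ref{C2} hold.
\begin{itemize}
\item For every Jordan set $A\subset M$, $\ P_0(A;u)\geq(\mu(A)+o(1))u^D\Psi(u)$.

\item Pickands' formula (\ref{PF}) holds on $M$ if $p\geq\min(k,\kappa)$ or $k\geq d-1$. Whenever $1\leq p<k$, it fails for some field and some $k$-dimensional $C^p$ manifold in $\R^{k+2}$. Whenever $1\leq p<\kappa$, it fails for some field with this $\kappa$ and some $C^p$ manifold.

\item Let the field also satisfy Condition \ref{C3}, and let $k,\rho$ satisfy (\ref{range}). Pickands' formula holds on all $C^p$ manifolds with these $k,\rho$ if and only if
\[
p\geq p^*=\min\Bigl(\frac{(k-\rho+1)\kappa}{k-\rho+\kappa},\ \kappa-\frac{\kappa-1}{m-\rho+1}\Bigr).
\]
For $p<p^*$ we have $P_0(A;u)=o(u^{D+\Delta(p)})\Psi(u)$ for every compact $A\subset M$, where $\Delta(p)>0$ is given by (\ref{Delta}). For some such $M$ and $A$, $P_0(A;u)=u^{D+\Delta(p)-o(1)}\Psi(u)$.
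\end{itemize}
\end{theorem}

\pf The first item is contained in Proposition \ref{Pcrit}, and the third one in Propositions \ref{Ptwo} and \ref{Pex}. The positive part of the second item is Proposition \ref{Pgen}. For its negative part take $\rho=1$ and $d=k+m$ in the third item. If $m=2$ and $\kappa\to\infty$, then $p^*\to k$. If $\kappa$ is fixed and $k=m\to\infty$, then $p^*\to\kappa$.\epf

\begin{theorem}\label{T2}
Fix $k\geq1$ and $p\geq1$. Relation (\ref{KPf}) with $A=M\cap S$ holds for all $d$, $X=\sigma X_0$ and $M$ satisfying Conditions \ref{C1}, \ref{C2} and \ref{C4} if and only if $p\geq k-1$. For $p<k-1$ its left hand side can exceed the right hand side by a positive power of $u$, even when $M\cap S=\mathcal K_0$.
\end{theorem}

\pf Combine Propositions \ref{Pgen}(d), \ref{Pcone} and \ref{Pconeex}.\epf

\section{Examples and discussion.}

\subsection{Example 1. The least dimensions in which $C^2$ is not enough.}

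By Theorem \ref{T1}, Pickands' formula holds on every $C^2$ manifold if $k\leq2$ or $d\leq4$. Let $d=5$ and
\[
r(\bt)=\exp\bigl(-t_1^2-t_2^2-t_3^2-|t_4|^{1/3}-|t_5|^{1/3}\bigr).
\]
Here $\kappa=6$ and $m=2$. For $k=3$ and $\rho=1$ we get $D=8$, $p^*=9/4$ and $\Delta(2)=1$. So on every such manifold of class $C^{9/4}$ the probability is $(\mu(A)+o(1))u^8\Psi(u)$. On the $C^2$ manifold of Proposition \ref{Pex} it is $u^{9-o(1)}\Psi(u)$.

The latter manifold is infinitely differentiable outside a compact set of zero volume. By Proposition \ref{Pgen}, compact sets which avoid this set contribute only $O(u^8\Psi(u))$. Thus the high excursions concentrate near a set which the integral in (\ref{KPf}) does not see.

\subsection{Example 2. The conditions of \cite{KP}.}

We read the local stationarity assumption of \cite{KP}, Condition 3 there, in terms of the correlation function, as in \cite{KHP} and \cite{Pit21}. In terms of the covariance it cannot hold together with a unique maximum of the variance: as $\mathbf s\to\bt\neq\bo$, its numerator tends to $1-\sigma^2(\bt)>0$ and its denominator to zero.

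Take $k=4$, $d=7$, $p=2$ and $\kappa=6$ in Proposition \ref{Pconeex}. The standardized field is homogeneous and has a H\"older continuous covariance. The set $\mathcal K_0$ consists of two $C^2$ manifolds of finite volume, $M\cap\{t_d<1\}$ and $M\cap\{t_d=1\}$, and the second one contributes an exponentially smaller term. So Conditions 1--6 of \cite{KP} hold, with convergence in Condition 4 there understood on compact sets. We have $D=14$, $\Delta=1$ and $v=u^{5/6}$. Lemma 4 and Theorem 2 of \cite{KP} give the order $u^{35/3}\Psi(u)$, whereas
\[
P(S;u)\geq P(\mathcal K_0;u)\geq u^{25/2-o(1)}\Psi(u).
\]
On $\mathcal K_0$ the variance is simply $(1+2t_d^2)^{-1}$, and the lower bound uses no other values of it. Hence no assumption on the variance outside $\mathcal K_0$ can restore the formula.

\subsection{On the remaining cases.}

The positive part of Theorem \ref{T2} concerns the maximum over the manifold. The passage to $P(S;u)$ depends on the variance in transversal directions and is not treated here; for recent results on degenerate variances see \cite{Novikov}. Slowly varying factors in $\bq(u)$ are not treated either. For a fixed field with three or more distinct indices, Theorem \ref{T1} bounds the critical smoothness by $\min(k,\kappa)$, and we do not determine its exact value.

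\end{document}
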